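\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\live}{\mathrm{live}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}

\title{Memory and time lower bounds for maximization\\ over transversal matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henzinger, Liu, Vondr\'ak and Zheng gave nearly-linear time approximation
algorithms for monotone submodular maximization over graphic, laminar and
transversal matroids. For the first two classes the time depends only on the
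number $n$ of elements. For a transversal matroid of rank $r$ it depends on the
number $m$ of edges in a bipartite graph, which can reach $nr$. We give
unconditional limits on how much of this cost can be removed by preprocessing
or by coarser approximation.

First, suppose the graph is replaced by a sketch that must return
$\alpha$-approximate solutions for $k$ adaptively chosen objectives. For every
$\eta>0$, all $\alpha\le r^{1-\eta}$, and $n$ at least a sufficiently large
polynomial in $r$, the sketch needs $nr^{1-\eta}\min\{k,\alpha\}/\alpha^2$ bits,
while $\tilde O(n+nr\min\{k,\alpha\}/\alpha^2)$ bits always suffice. In this
range, simply truncating the adjacency lists is therefore almost optimal against
an adaptive adversary. It also follows that replacing a transversal matroid by a
random partition, laminar or graphic matroid can lose a factor $r^{1/2-\eta}$,
and the exponent $1/2$ is tight.

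Second, suppose the graph stays readable and a data structure keeps $s$ further
bits, where $n\le s\le n^{1+\gamma/\log\log n}$, $s/\gamma\le m\le n^{2-\eta}$,
and $\gamma>0$ is a small constant. Any constant-factor approximation then needs
$\Omega(nm/s)$ probes to the graph, even after unlimited preprocessing.
Maintaining a $(1-\eps)$-approximate maximum weight independent set while the
weights decrease from $W$ to $1$ needs $\Omega((nm/s)\,\eps^{-1}\log W)$ probes.
The dynamic oracle of Henzinger et al.\ is thus within an $O(\log n)$ factor of
optimal among data structures with $O(n)$ words of working memory.
\end{abstract}

\section{Introduction}

A monotone submodular function can be maximized over a matroid to within a
factor $1-1/e$ in polynomial time~\cite{CCPV11}, and much recent work asks how
quickly one can approach this factor. Ene and Nguyen~\cite{EN19} obtained
nearly-linear time for partition and graphic matroids. Henzinger, Liu,
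Vondr\'ak and Zheng~\cite{HLVZ23} added laminar and transversal matroids.
Terao~\cite{Ter26} has since shown that nearly linearly many value and
independence queries suffice for every matroid. What distinguishes one class of
matroids from another is therefore the cost of working with its representation.

Among the classes in~\cite{HLVZ23}, transversal matroids are the expensive one.
A graphic or laminar matroid on $n$ elements fits in $O(n\log n)$ bits and is
handled in time $O_\eps(n\log^2 n)$. A transversal matroid is given by a
bipartite graph with $m$ edges, and the running time gains a term
$O_\eps(m\log n)$. The only sparsification used in~\cite{HLVZ23} is to truncate
long adjacency lists, which can leave $nr$ edges when the rank is $r$. Their
algorithm rests on an oracle that maintains a $(1-\eps)$-approximate maximum
weight independent set while the weights decrease from $W$ to $1$. Besides the
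graph, which it only reads, this oracle uses $O(n)$ words, and its total time is
$O(m\eps^{-1}\log W)$.\footnote{The bound is written as $O(m(1/\eps+\log n))$
in~\cite{HLVZ23}. The analysis there scans each list once per weight class, plus
$O(1/\eps)$ further times. There are $\log_{1+\eps}W$ classes, and we keep the
dependence of this number on $\eps$.} The surrounding algorithm chooses updates
from the oracle's answers, so the oracle has to work against an adaptive
adversary.

Several improvements look plausible. Often the constraint is fixed and only the
objective changes, so one could hope to sparsify the graph once and then pay
$\tilde O(n)$ per objective. One could hope to replace the matroid by a simpler
one at a constant loss, since the first phase of the algorithm
in~\cite{HLVZ23} needs only a constant-factor approximation. One could also hope
that the oracle need not reread the graph for every weight class. The cost of
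reading the input once excludes none of these. We prove lower bounds against all
three.

\subsection{Our contributions}

For $\alpha\ge1$, an $\alpha$-approximate solution is an independent set whose
value is at least $1/\alpha$ times the optimum. All our lower bounds allow
randomization and unlimited computation, and all use only modular objectives.
Below, $\eta>0$ is an arbitrarily small constant.

\begin{itemize}
\item We determine, up to a factor $r^\eta$ and logarithms, the number of bits
needed to store a transversal matroid so that $k$ adaptively chosen objectives
can be $\alpha$-approximated. For $n\ge r^{C(\eta)}$ and $\alpha\le r^{1-\eta}$,
and apart from an additive $\tilde O(n)$, it is
\[
   \frac{nr\min\{k,\alpha\}}{\alpha^2}
\]
(Theorem~\ref{thm:memory}). The upper bound either stores an independent random
subgraph for each objective or keeps $\lceil r/\alpha\rceil$ arbitrary neighbors
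of each element. The growth in $k$ is linear until it meets the second option.
For numerical estimation problems, in contrast, growth as $\sqrt k$ is
possible~\cite{HKMMS20}.

\item In the same range, an $\alpha$-approximate version of the oracle
of~\cite{HLVZ23} needs memory about $nr/\alpha$ against an adaptive adversary
and about $nr/\alpha^2$ against an oblivious one, counting whatever it keeps of
the graph (Corollary~\ref{cor:oracle}). With $\tilde O(n)$ bits and an adaptive
adversary, even the factor $r^{1-2\eta}$ is out of reach, although a single
heaviest non-loop element achieves the factor $r$.

\item Some transversal matroids of rank at most $r$ on polynomially many
elements lose a factor $r^{1/2-\eta}$ under every weight-independent randomized
reduction to partition, laminar or graphic matroids. A loss of
$O(\sqrt{r\log r})$ is always achievable (Corollary~\ref{cor:partition}).

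\item If the graph remains available, as sorted adjacency arrays for both sides
and as a matrix, we obtain bounds on time (Theorem~\ref{thm:time}). Suppose the
data structure keeps $s$ additional bits, with
$n\le s\le n^{1+\gamma/\log\log n}$ and $s/\gamma\le m\le n^{2-\eta}$ for a
small constant $\gamma$. Then a constant-factor approximation for one objective
needs $\Omega(nm/s)$ probes after preprocessing. A $(1-\eps)$-approximate oracle
needs $\Omega((nm/s)\,\eps^{-1}\log W)$ probes, even against an oblivious
adversary. For $s=O(n\log n)$ this is within $O(\log n)$ of the oracle
of~\cite{HLVZ23}.
\end{itemize}

The memory restriction in the last item is needed by our proof, and we claim no
time bound for unrestricted memory. An example in~\cite{HLVZ23} forces
$\Omega(m\log n)$ changes to an explicit matching on a path, using frozen
elements. Our bound applies to graphs with up to $n^{2-\eta}$ edges, freezes
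nothing, and does not ask the oracle for a matching.

The following earlier results are closest to ours.

\begin{itemize}
\item A subgraph that approximately preserves the rank of every set is a
\emph{load-balancing sparsifier}; see~\cite[Lemma 3.8]{ABLLW25}. Konrad and
Ros\'en~\cite{KR13} showed that $2n$ edges achieve the factor $n^{1/3}$. Assadi,
Bernstein, Langley, Lau and Wang~\cite{ABLLW25} introduced
\emph{Matching-Contractors}, the obstruction that we use, and related them to
one-way communication. They showed that the factor $n^{1/4-O(\delta)}$ can
require $n^{1+\Omega(\delta^2)}$ edges. Hoppenworth, Mahabadi and
Tarnawski~\cite{HMT26} give further bounds, including that the factor
$O(n^{1/4+1/c})$ can require $\Omega(cn)$ edges. These bounds are stated in terms
of $n$ alone, and we do not improve them in that parameter. In terms of the rank
we obtain the tight exponent for every $\alpha$ and every amount of adaptivity,
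which to our knowledge was not known.

\item Reductions to partition matroids come from the matroid secretary
problem~\cite{BDGIT09}. They exist with constant loss for graphic and laminar
matroids~\cite{KP09,JSZ13}, but not for binary matroids~\cite{AKKO23}.

\item Chakraborty, Kamma and Larsen~\cite{CKL18} proved a trade-off between
probes and additional memory for exact Boolean matrix-vector multiplication with
a read-only matrix. Theorem~\ref{thm:time} has the same form, but it tolerates
any constant approximation factor and also allows adjacency arrays.
\end{itemize}

\subsection{Technical Overview}

\paragraph{Making single edges matter.}
In a Matching-Contractor the edges are partitioned into matchings, which we call
tests. Apart from the test's own edges, the elements of a test have a very small
neighborhood. If each edge is deleted with probability $1/2$, a large
independent subset of a test consists mostly of elements whose test edge
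survived. So it reveals information about the deletions. An adaptive adversary
removes the reported elements and asks again, gaining new information each time.

\paragraph{Contractors of almost maximum degree.}
If the neighborhood of a test is $\alpha$ times smaller than the test, the
degree $D$ of an element is at most about $r/\alpha$. We need to reach this
bound. As in~\cite{ABLLW25}, elements are strings, and their neighbors are their
restrictions to $D$ coordinate sets with small pairwise intersections. The direct
way to form a test is to vary the string on one of these sets. Such a test uses
only a $1/D$ fraction of the right side, which forces $D\le\sqrt{r/\alpha}$. We
instead fix a center string and put its variations on \emph{all} $D$ sets into a
single test. These variations share one small neighborhood, a union of Hamming
balls around the restrictions of the center. Parity checks on the centers make
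the tests disjoint.

\paragraph{From memory to time.}
For the time bound, each test must contain a constant fraction of the elements.
We adapt the Ruzsa--Szemer\'edi graphs of Fischer et al.~\cite{FLNRRS02}, in
which edges are steps along nearly orthogonal vectors. We give different copies
of an element different step lengths, so that a test spreads a thin slab over the
whole right side. Each edge is then hidden in a long stretch of an adjacency
array. Twin elements and hub vertices keep all degrees fixed and all arrays
sorted. Lowering the weights outside a test by a factor $1-O(\eps)$ forces the
oracle to solve that test, and this can be repeated $\Omega(\eps^{-1}\log W)$
times.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.}
We write $[t]=\{1,\dots,t\}$ and $w(A)=\sum_{e\in A}w(e)$. The base of $\log$
is $2$. An \emph{objective} is a nonnegative monotone submodular function. A
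\emph{$0/1$ objective} has the form $f(X)=|X\cap A|$.

\paragraph{Transversal matroids.}
A bipartite graph $G=((L,R),E)$ defines a matroid $\cM_G$ on $L$ whose
independent sets are the sets that can be matched into $R$. Its rank function is
$\rank_G$, or $\rank$ when $G$ is clear. We put $n=|L|$. If $H$ is a subgraph of
$G$, then every independent set of $\cM_H$ is independent in $\cM_G$.

\paragraph{Sketches.}
An \emph{$(\alpha,k)$-sketch} of size $s$ reads a graph with $n$ elements and
rank at most $r$, stores $s$ bits, and then loses access to the graph. It is
given $k$ objectives one at a time and answers each with a set. An objective may
depend on the earlier answers. For every graph and every adversary, all answers
must be $\alpha$-approximate solutions with probability at least $2/3$. Here and
below, computation is free, and so is access to a random string that is
independent of the input.

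\paragraph{Maximum weight oracles.}
An oracle preprocesses the graph and maintains a set $B\subseteq L$. All weights
are initially equal, and \textsc{Decrement}$(e,w)$ lowers the weight of $e$ to
$w\ge0$. In an \emph{$\alpha$-oracle}, $B$ is \emph{valid} if it is an
$\alpha$-approximate solution for the current weights. We call the case
$\alpha=1/(1-\eps)$ a $(1-\eps)$-approximate oracle.

Against an \emph{oblivious} adversary we require that, for every graph, fixed
sequence of operations and moment, $B$ is valid with probability at least $2/3$.
An \emph{adaptive} adversary sees $B$ before choosing each operation, and we
require that $B$ is valid throughout the first $n$ operations with probability at
least $2/3$. The \emph{memory} of the oracle is the number of bits it keeps after
preprocessing and between operations. The set $B$ must be determined by these
bits, the random string and the list of past operations.

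The $(c,d)$-approximate oracle of~\cite{HLVZ23} must in addition keep
$|B|\ge d\cdot\rank(L)$ and support \textsc{Freeze}$(e)$, which fixes the weight
of an element $e\in B$ and keeps it in $B$ permanently. When nothing is frozen it
is a $(1/c)$-oracle, so our lower bounds apply to it for every $d$.

\paragraph{Probes.}
In Section~\ref{sec:memory} the graph is unavailable after preprocessing. In
Section~\ref{sec:time} it is read-only and does not count as memory. A
\emph{probe} then returns the degree of a vertex, one entry of the sorted
adjacency array of a vertex on either side, or one entry of the adjacency matrix.
Probes made during preprocessing are free.

\section{The lower bound framework}

\subsection{Requirements on the graphs}

We use the following regular form of the Matching-Contractors of~\cite{ABLLW25}.
Let $L_0$ and $R_0$ be finite sets, let $X$ be a set of $D$ \emph{directions},
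and let $\pi\colon L_0\times X\to R_0$. A pair $(u,x)\in L_0\times X$ is a
\emph{slot}, with left end $u$ and right end $\pi(u,x)$. A
\emph{$(D,a,b)$-contractor} is such a map together with a partition $\cQ$ of the
slots into \emph{tests}, such that every test $Q$ satisfies:
\begin{enumerate}
\item[(C1)] $Q$ has $a$ slots, with distinct left ends and distinct right ends.
\item[(C2)] There is a set $N_Q\subseteq R_0$ of size at most $b$ that contains
$\pi(u,x')$ whenever $(u,x)\in Q$ and $x'\ne x$.
\end{enumerate}
We always take $b\ge1$.

\subsection{Searching with advice}

A \emph{block} has $h$ positions. With probability $1/2$ it is \emph{dead}.
Otherwise it is \emph{live} and has one \emph{needle}, at a uniformly random
position. A probe to a block asks whether a given position holds its needle. For
a set $J$ of blocks, $\live(J)$ is the number of live ones, and $J$ is
\emph{clean} if $\live(J)\ge\frac78|J|$.

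The next lemma underlies all our lower bounds. Its proof uses the standard method
of guessing the memory contents in a direct product bound; see, e.g.,~\cite{KSW07}.

\begin{lemma}
\label{lem:advice}
Let a finite collection of independent blocks be partitioned into groups indexed
by $\cQ$. An advice string of $s$ bits is computed from the blocks and an
independent random string. For each $Q\in\cQ$, a procedure reads the advice and
the random string, makes $P_Q$ probes to arbitrary blocks, and outputs a subset
$U_Q$ of group $Q$. Let $Z_Q=|U_Q|$ if $U_Q$ is clean, and $Z_Q=0$ otherwise. Then
\[
  \sum_{Q\in\cQ}\bigl(\E[Z_Q]-4\bigr)\;\le\;4s+\frac6h\sum_{Q\in\cQ}\E[P_Q].
\]
\end{lemma}

\begin{proof}
First consider a deterministic decision tree without advice, which makes $P$
probes and outputs a set $J$ of blocks. Conditioned on the answers so far, the
blocks remain independent. Suppose $j$ distinct positions of a block have been
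probed without success. The block is then live with probability
$(h-j)/(2h-j)\le1/2$. If $j<h$, a probe to a new position succeeds with
probability $1/(2h-j)\le1/h$.

Let $F$ be the number of distinct needles found. Each probe increases $F$ with
conditional probability at most $1/h$, so $2^F(1+1/h)^{-P}$ is a supermartingale
along the tree. At a leaf, the conditional expectation of $2^{\live(J)}$ is at
most $2^F(3/2)^{|J|}$. Hence
\[
   Y:=2^{\live(J)}\,(2/3)^{|J|}\,(1+1/h)^{-P}
   \qquad\text{satisfies}\qquad \E[Y]\le1 .
\]

Now fix the random string. Extend the advice by one bit for each $Q$, recording
whether $U_Q$ is clean. Each of the $2^{s+|\cQ|}$ possible strings $\mu$ defines a
decision tree, which runs all the procedures and outputs the union of the sets
that $\mu$ declares clean. Let $Y_\mu$ be the variable above for this tree, and
let $\mu^*$ be the true extended advice. Then
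$\E[Y_{\mu^*}]\le\sum_\mu\E[Y_\mu]\le2^{s+|\cQ|}$, and Jensen's inequality gives
$\E[\log Y_{\mu^*}]\le s+|\cQ|$.

Under $\mu^*$ the set $J$ is clean and has size $\sum_Q Z_Q$. Since
$\frac78-\log\frac32\ge\frac14$ and $\log(1+1/h)\le\frac3{2h}$,
\[
   \log Y_{\mu^*}\ge\frac14\sum_Q Z_Q-\frac{3}{2h}\sum_Q P_Q .
\]
Take expectations, multiply by $4$, and average over the random string.
\end{proof}

\section{Contractors with large tests}

\subsection{Almost maximum degree}

\begin{lemma}
\label{lem:degree}
For every $\eta\in(0,1/2)$ there is an integer $C$ such that, for all $r\ge C$
and $1\le\alpha\le r^{1-\eta}$, there is a $(D,a,b)$-contractor with
\[
   |L_0|\le r^{C},\qquad |R_0|\le r,\qquad
   D\ge\frac{r^{1-\eta/2}}{4\alpha},\qquad a\ge200\,\alpha b .
\]
\end{lemma}

\begin{proof}
Choose $\beta\in(0,1/2)$ whose binary entropy is at most $\eta/4$, and an integer
$K$ with $K^\beta\ge2^{1+2/\eta}$. Both depend only on $\eta$. Take $C\ge K$ large
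enough for the estimates below. Put
\[
   \ell=\lceil\log(\alpha r^{\eta/2})\rceil,\qquad D=\lfloor r/2^\ell\rfloor .
\]
Then $\alpha r^{\eta/2}\le2^\ell\le2\alpha r^{\eta/2}\le r$. Thus
$D\ge r/2^{\ell+1}$, which gives the stated bound on $D$.

\emph{Directions.}
At most $2^\ell K^{(1-\beta)\ell}$ words in $[K]^\ell$ agree with a given word in
more than $\beta\ell$ positions. We have $(K^\beta/2)^\ell\ge2^{2\ell/\eta}\ge r\ge D$.
So we can greedily choose a set $X\subseteq[K]^\ell$ of $D$ words, any two of
which agree in at most $\beta\ell$ positions.

\emph{Vertices.}
Call $y\in\FF_2^\ell$ \emph{heavy} if it has at least $\ell/2$ ones. Let $L_0$
consist of the matrices $\sigma\in\FF_2^{\ell\times K}$ whose vector of row sums
is heavy. For $x\in X$ let $\sigma[x]=(\sigma_{i,x_i})_{i\in[\ell]}$. Define
\[
   R_0=X\times\FF_2^\ell,\qquad \pi(\sigma,x)=(x,\sigma[x]).
\]
Then $|L_0|\le2^{\ell K}\le r^C$ and $|R_0|=D2^\ell\le r$.

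\emph{Tests.}
Let $M_{x,y}$ be the matrix with $y_i$ in position $(i,x_i)$ for each $i$, and
zeros elsewhere. For every matrix $\tau$ whose row sums are all zero, let
\[
   Q_\tau=\{(\tau+M_{x,y},\,x)\;:\;x\in X,\ y\text{ heavy}\}.
\]
The vector of row sums of $\tau+M_{x,y}$ is $y$, so these pairs are slots. A slot
$(\sigma,x)$ determines $y$ and hence $\tau=\sigma+M_{x,y}$. The tests therefore
partition the slots, and they all have the same size $a\ge D2^{\ell-1}$.

To check (C1), suppose $M_{x,y}=M_{x',y'}$ with $y,y'$ heavy. Comparing row sums
gives $y=y'$. The words $x$ and $x'$ then agree on the support of $y$, which has
size at least $\ell/2>\beta\ell$. Hence $x=x'$, and the left ends are distinct.
The right ends are the pairs $(x,\tau[x]+y)$, which are distinct as well.

To check (C2), let $x'\ne x$. The vector $M_{x,y}[x']$ is supported on the
positions where $x$ and $x'$ agree. So $\pi(\tau+M_{x,y},x')$ lies in
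\[
   N_{Q_\tau}=\{(x'',\,\tau[x'']+z)\;:\;x''\in X,\ z\in\FF_2^\ell
   \text{ has at most }\beta\ell\text{ ones}\}.
\]
This set has size $b=D\sum_{i\le\beta\ell}\binom\ell i\le D2^{\eta\ell/4}\le Dr^{\eta/4}$.
Consequently $a/b\ge\alpha r^{\eta/4}/2\ge200\alpha$.
\end{proof}

\subsection{Tests that cover a constant fraction of the elements}

\begin{lemma}
\label{lem:linear}
Let $q\ge3$ and $D\ge2$ be integers, and let $p=\lceil4q^2\ln(2D)\rceil$. For
every positive multiple $a$ of $(qp)^p$ there is a $(D,a,3a/q)$-contractor with
$|L_0|=qa$ and $|R_0|=a$. It has $qD$ tests.
\end{lemma}

\begin{proof}
It suffices to treat $a=(qp)^p$. For a multiple, take disjoint copies and merge
corresponding tests.

By Hoeffding's inequality, two independent uniform vectors $x,x'\in\{-1,1\}^p$
have $|\langle x,x'\rangle|>p/q$ with probability at most
$2e^{-p/(2q^2)}\le1/(2D^2)$. By a union bound there is a set $X$ of $D$ such
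vectors whose pairwise inner products are at most $p/q$ in absolute value. Define
\[
   R_0=\ZZ_{qp}^{\,p},\qquad L_0=R_0\times\{0,\dots,q-1\},\qquad
   \pi((z,\kappa),x)=z+\kappa x .
\]
For $x\in X$ and $t\in\ZZ_q$, consider the slab
\[
   V_{x,t}=\{z\in R_0:\ \langle z,x\rangle\in\{tp,\dots,tp+p-1\}\pmod{qp}\}.
\]
The map $z\mapsto\langle z,x\rangle$ is a surjective homomorphism to $\ZZ_{qp}$.
So for each $x$ the $q$ slabs partition $R_0$ into sets of size $a/q$. The tests
are
\[
   Q_{x,t}=\{((z,\kappa),x):\ z\in V_{x,t},\ 0\le\kappa<q\}.
\]
They partition the slots, and each has $a$ slots with distinct left ends. Since
$\langle x,x\rangle=p$, the right end $z+\kappa x$ lies in $V_{x,t+\kappa}$. It
therefore determines $\kappa$ and then $z$, which proves (C1). For $x'\ne x$ we
have $|\kappa\langle x',x\rangle|\le p$. Thus $z+\kappa x'$ lies in
$V_{x,t-1}\cup V_{x,t}\cup V_{x,t+1}$, which proves (C2).
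\end{proof}

\section{The memory needed for a transversal matroid}
\label{sec:memory}

\begin{theorem}
\label{thm:memory}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1/2)$ there is an integer $C$ such that, for all
$r\ge C$, $n\ge r^C$, $1\le\alpha\le r^{1-\eta}$ and $k\ge1$, every
$(\alpha,k)$-sketch has size at least $nr^{1-\eta}\min\{k,\alpha\}/\alpha^2$.
This holds even for $0/1$ objectives with shrinking supports.
\item[(b)] For all $n\ge r\ge2$, $1\le\alpha\le r$ and $k\ge1$, there is an
$(\alpha,k)$-sketch of size
$O\bigl((n+nr\min\{k,\alpha\}/\alpha^2)\log^2n\bigr)$.
\end{enumerate}
\end{theorem}

\subsection{The lower bound}
\label{sec:memory-lower}

\paragraph{The random matroid.}
Start with the contractor of Lemma~\ref{lem:degree}. Take $\lfloor n/|L_0|\rfloor$
copies of its left side, slots and tests, all attached to the same $R_0$. Add
isolated elements to bring the total to $n$. Writing $\cQ$ for the set of all
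tests, the number of slots is
\begin{equation}
\label{eq:slots}
   a|\cQ|\;\ge\;\frac{nD}{2}\;\ge\;\frac{nr^{1-\eta/2}}{8\alpha}.
\end{equation}
Regard the slots as independent blocks with $h=1$. Let $G$ contain the edge
$(u,\pi(u,x))$ for each live slot $(u,x)$. Its rank is at most $|R_0|\le r$.

For a test $Q$, let $A_Q$ be the set of its left ends. We identify each element
of $A_Q$ with its slot in $Q$. By (C1), the live elements of $A_Q$ form an
independent set. Their number $\Lambda_Q$ has mean $a/2$. By (C2), a dead element
of $A_Q$ has all its neighbors in $N_Q$, so an independent subset of $A_Q$ has at
most $b$ dead elements. In particular,
\begin{equation}
\label{eq:clean}
   \text{every independent subset of $A_Q$ with at least $8b$ elements is clean.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:memory}(a)]
Let $k'=\min\{k,\lfloor\alpha\rfloor\}\ge\frac12\min\{k,\alpha\}$. Use the $s$
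stored bits as advice. The procedure for a test $Q$ starts with $U=\emptyset$ and
repeats the following at most $k'$ times.
\begin{enumerate}
\item Give the sketch the $0/1$ objective with support $A_Q\setminus U$. Let $I$
be the intersection of the answer with this support.
\item If $|I|<8b$, stop. Otherwise add $I$ to $U$.
\end{enumerate}
Its output $U_Q$ is the final set $U$. It makes no probes.

Suppose all the answers are $\alpha$-approximate. By~\eqref{eq:clean}, $U_Q$ is a
disjoint union of clean sets, so it is clean. We claim that
\begin{equation}
\label{eq:peel}
   |U_Q|\ge k'\Bigl(\frac{\Lambda_Q}{2\alpha}-8b\Bigr).
\end{equation}
If $|U_Q|\ge\Lambda_Q/2$, this follows from $k'\le\alpha$. Otherwise every support
contained at least $\Lambda_Q/2$ live elements, so every set $I$ had size at least
$\Lambda_Q/(2\alpha)$. If one of these sets was smaller than $8b$, the right side
of~\eqref{eq:peel} is negative. If none was, then $k'$ of them were added to $U$.
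This proves the claim.

For each fixed graph, all answers are $\alpha$-approximate with probability at
least $2/3$. Using $a\ge200\alpha b$, and in particular $4\le a/(50\alpha)$, we get
\[
   \E[Z_Q]-4\;\ge\;\frac23\,k'\Bigl(\frac{a}{4\alpha}-\frac{a}{25\alpha}\Bigr)
   -\frac{a}{50\alpha}\;\ge\;\frac{k'a}{10\alpha}.
\]
Lemma~\ref{lem:advice} and~\eqref{eq:slots} now give
\[
   s\;\ge\;\frac{k'a|\cQ|}{40\alpha}\;\ge\;
   \frac{nr^{1-\eta/2}\min\{k,\alpha\}}{640\,\alpha^2}.
\]
The theorem follows after enlarging $C$ so that $r^{\eta/2}\ge640$.
\end{proof}

\subsection{The upper bound}

We first pass from ranks to objectives.

\begin{lemma}
\label{lem:prefix}
Let $\cM_G$ have rank at most $r$, and let $f$ be an objective. There are at most
$r$ independent sets, depending only on $G$ and $f$, with the following property.
If $H\subseteq G$ has $\rank_H(I)\ge|I|/\alpha$ for each of these sets $I$, then
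some independent set of $\cM_H$ is an $\alpha$-approximate solution for $f$ in
$\cM_G$.
\end{lemma}

\begin{proof}
Let $O=\{o_1,\dots,o_t\}$ be optimal, and put
$w(o_i)=f(\{o_1,\dots,o_i\})-f(\{o_1,\dots,o_{i-1}\})\ge0$. By submodularity,
$f(I)\ge f(\emptyset)+w(I)$ for all $I\subseteq O$, with equality for $I=O$. Take
the nonempty sets among $O_\theta=\{o\in O:w(o)>\theta\}$ for $\theta\ge0$. The
greedy algorithm on $O$ in $\cM_H$ finds an independent set of weight
$\int_0^\infty\rank_H(O_\theta)\,d\theta\ge w(O)/\alpha$.
\end{proof}

\paragraph{Truncation.}
Let $H$ keep $y=\lceil r/\alpha\rceil$ edges at each element, or all its edges if
there are fewer. Every independent set of $\cM_G$ with at most $y$ elements stays
independent. Indeed, the elements that kept all their edges can retain their
partners, and the others can then be matched greedily. Hence
$\rank_H(I)\ge\min\{|I|,y\}\ge|I|/\alpha$ for every independent set $I$. By
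Lemma~\ref{lem:prefix}, $H$ serves all objectives at once.

\paragraph{Sampling.}
Call a random subgraph $H\subseteq G$ a \emph{$\lambda$-sample} if the following
hold. The elements choose their edges independently of one another. Each element
that has an edge keeps at least one. Any fixed set containing a fraction $\phi$
of an element's edges is missed with probability at most $e^{-\lambda\phi}$. The
next lemma extends the idea behind the random neighbor protocol of Dobzinski,
Nisan and Oren~\cite{DNO14}.

\begin{lemma}
\label{lem:sample}
Let $\cM_G$ have rank at most $r$. Let $4\le\alpha\le r$, $0<\delta<1$ and
$\lambda\ge4r\alpha^{-2}\ln(r^3/\delta)$. For every fixed objective, the matroid
of a $\lambda$-sample contains an $\alpha$-approximate solution with probability
at least $1-\delta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:prefix}, it suffices to show that a fixed independent set $I$ of
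size $z$ has $\rank_H(I)<z/\alpha$ with probability at most $\delta/r$. If
$z\le\alpha$ this never happens, since every element of $I$ keeps an edge.
Otherwise let $y=\lceil z/\alpha\rceil\le2z/\alpha$, and fix a matching of $I$
in $G$.

We grow a matching in $H$ until its set $V$ of right ends has size $y$. In one
trial, pick an unexamined element $e\in I$ whose fixed partner is not in $V$.
Reveal its edges in $H$, and match it outside $V$ if possible. The element $e$ has
at least one neighbor in $G$ outside $V$ and at most $y-1$ inside. So at least a
$1/y$ fraction of its edges avoid $V$, and the trial fails with conditional
probability at most $e^{-\lambda/y}$.

As long as $|V|<y$, we can continue for at least $z-y+1$ trials. If at most $y-1$
of these succeed, then some $z-2(y-1)\ge z/2$ of them fail. A union bound over the
choice of these trials bounds the probability by
\[
   r^{y}e^{-\lambda z/(2y)}\le r^{2r/\alpha}e^{-\lambda\alpha/4}
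   \le(\delta/r)^{r/\alpha}\le\delta/r. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}(b)]
If $k\ge\alpha$ or $\alpha<4$, store the truncated graph. Otherwise let
$\delta=1/(6k)$ and $\lambda=4r\alpha^{-2}\ln(r^3/\delta)$. Store one fixed edge
at each non-isolated element. In addition store $k$ independent edge sets, each
of which includes every edge at $e$ independently with probability
$\min\{1,\lambda/\deg(e)\}$. The $i$th set and the fixed edges form a
$\lambda$-sample $H_i$.

Answer the $i$th objective with an optimal solution in $\cM_{H_i}$. This objective
is independent of $H_i$, so by Lemma~\ref{lem:sample} some answer fails with
probability at most $1/6$. By Markov's inequality, more than $6kn\lambda$ edges
are sampled with probability at most $1/6$, and in that case the sketch gives up.
After renaming the right vertices in use, each edge takes $O(\log n)$ bits.
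\end{proof}

\subsection{Consequences}

\begin{corollary}
\label{cor:oracle}
Let $\eta,r,n,\alpha$ be as in Theorem~\ref{thm:memory}(a), and suppose the graph
is unavailable after preprocessing. An $\alpha$-oracle needs memory
$nr^{1-\eta}/\alpha$ against an adaptive adversary and $nr^{1-\eta}/\alpha^2$
against an oblivious adversary, even for weights in $\{0,1\}$. With no bound on
time, $\tilde O(nr/\alpha)$ and $\tilde O(n+nr/\alpha^2)$ bits respectively
suffice, even if $B$ must be a basis and \textsc{Freeze} is supported.
\end{corollary}

\begin{proof}
A sequence of $0/1$ objectives with shrinking supports is produced by at most $n$
decrements from $1$ to $0$. So the lower bounds are the cases
$k=\lceil\alpha\rceil$ and $k=1$ of Theorem~\ref{thm:memory}(a).

For the upper bounds, take the truncated graph or the subgraph stored for $k=1$,
respectively. Add a maximum matching of $G$ and call the result $H$. Let $B$ be
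the greedy basis of $\cM_H$ for the current weights, with ties broken by index.
It is a basis of $\cM_G$, and it is valid by the proof of
Theorem~\ref{thm:memory}(b). A decrement of $e$ adds no predecessor to any other
element in the greedy order. So no element except $e$ can leave $B$, and
\textsc{Freeze} needs no action, as in~\cite{HLVZ23}.
\end{proof}

A \emph{reduction with loss $\alpha$} of a matroid $\cM$ is a random matroid
$\cM'$ on the same ground set with two properties. Every independent set of
$\cM'$ is independent in $\cM$, and
$\E[\rank_{\cM'}(A)]\ge\rank_{\cM}(A)/\alpha$ for every set $A$. Loops are allowed
in $\cM'$.

\begin{corollary}
\label{cor:partition}
For every $\eta\in(0,1/2)$ there is $C$ such that, for all large $r$, some
transversal matroid with $r^C$ elements and rank at most $r$ has no reduction
with loss $r^{1/2-\eta}$ to partition, laminar or graphic matroids. Every
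transversal matroid of rank $r\ge2$ has a reduction with loss
$O(\sqrt{r\log r})$ to partition matroids.
\end{corollary}

\begin{proof}
Take the random graph of Section~\ref{sec:memory-lower} with $n=r^C$ and
$\alpha=r^{1/2-\eta}$, and suppose every outcome has such a reduction. A
partition, laminar or graphic matroid on $n$ elements can be described in
$s=O(n\log n)$ bits. Use the description of $\cM'$ as advice. Let $U_Q$ be a
largest subset of $A_Q$ that is independent in $\cM'$. By~\eqref{eq:clean},
$Z_Q\ge|U_Q|-8b$, so
\[
   \E[Z_Q]-4\ge\frac a{2\alpha}-8b-4\ge\frac{a}{10\alpha}.
\]
Lemma~\ref{lem:advice} and~\eqref{eq:slots} give
$s=\Omega(nr^{1-\eta/2}/\alpha^2)=\Omega(nr^{3\eta/2})$. This is false for large $r$.

For the second statement we may assume that $r$ is large. Let each non-isolated
element keep one uniformly random edge. The result is a $1$-sample, and its
matroid is a partition matroid. Apply Lemma~\ref{lem:sample} with $\delta=1/2$ and
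$\alpha=\sqrt{4r\ln(2r^3)}$. The loss is at most $2\alpha$.
\end{proof}

\section{The time needed with a read-only graph}
\label{sec:time}

\begin{theorem}
\label{thm:time}
For all constants $\alpha\ge1$ and $\eta\in(0,1)$ there is $\gamma>0$ such that
the following holds for large $n$. Let
\[
   n\le s\le n^{1+\gamma/\log\log n},\qquad s/\gamma\le m\le n^{2-\eta}.
\]
Consider data structures with $s$ bits of memory and probe access to a graph with
$|L|=n$, $|R|=\rank(L)$ and at most $m$ edges. The worst-case expected number of
probes after preprocessing is
\begin{enumerate}
\item[(a)] $\Omega(nm/s)$ for returning, with probability at least $2/3$, an
$\alpha$-approximate solution for one $0/1$ objective given after preprocessing;
\item[(b)] $\Omega((nm/s)\log W)$ for an $\alpha$-oracle with weights in $[1,W]$,
where $W\ge12\alpha$;
\item[(c)] $\Omega((nm/s)\,\eps^{-1}\log W)$ for a $(1-\eps)$-approximate oracle
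with weights in $[1,W]$, where $0<\eps\le1/24$ and $W\ge2$.
\end{enumerate}
Parts (b) and (c) hold against an oblivious adversary that makes $O(n\log W)$ and
$O(n\eps^{-1}\log W)$ decrements respectively. The hidden constants depend only on
$\alpha$.
\end{theorem}

\subsection{Hiding the edges}

\paragraph{Parameters.}
Set
\[
   q=\lceil800\alpha\rceil,\qquad D=\lceil768\,\alpha s/n\rceil,\qquad
   h=\lfloor m/(nD)\rfloor,\qquad \Delta=Dh .
\]
For small $\gamma$ we have $m\ge nD$, so $h\ge m/(2nD)$ and $h\geq1$. Also
$\Delta\le m/n\le n^{1-\eta}$. With $p$ as in Lemma~\ref{lem:linear},
\[
   \log\bigl((qp)^p\bigr)=O_\alpha(\log D\cdot\log\log D)=O_\alpha(\gamma\log n)
\]
for large $n$. Hence $3q(qp)^p\le n^\eta$ if $\gamma$ is small enough. Let $a$ be
the largest multiple of $(qp)^p$ with $qa\Delta\le n/3$. Take the contractor of
Lemma~\ref{lem:linear} for this $a$, and name its directions by $\ZZ_D$. Write
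\[
   a'=a\Delta,\qquad b'=(3a/q+1)\Delta,\qquad n'=qa'.
\]
Since $a\ge q$, our choices give
\begin{equation}
\label{eq:params}
   n/6\le n'\le n/3,\qquad a'\ge200\,\alpha b',\qquad n'D\ge128\,\alpha s .
\end{equation}

\paragraph{The random graph.}
The right side is $R=[\Delta]\times(R_0\cup\{\star\})$, so $|R|\le2a'$. We call
$(j,\star)$ the $j$th \emph{hub}. The left side has $n'$ \emph{main} elements
$e=(u,i)\in L_0\times[\Delta]$, and each main element has a \emph{twin} $\bar e$.
It also has a pendant element for each right vertex, which ensures
$\rank(L)=|R|$. Isolated elements bring the total to $n$.

There is an independent block $(e,x)$ for each main element $e=(u,i)$ and each
direction $x$. Its positions are the $h$ indices $j\in[\Delta]$ with
$i+j\equiv x\pmod D$. For each such $j$ we add two edges.
\begin{itemize}
\item If position $j$ holds the needle, join $e$ to $(j,\pi(u,x))$ and $\bar e$ to
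$(j,\star)$.
\item Otherwise, join $e$ to $(j,\star)$ and $\bar e$ to $(j,\pi(u,x))$.
\end{itemize}
The graph has $2n'\Delta+|R|\le n\Delta\le m$ edges. Order $R$ lexicographically,
and order $L$ so that each twin directly follows its main element.

\begin{lemma}
\label{lem:simulate}
Every probe to the graph can be answered with at most one probe to a block.
\end{lemma}

\begin{proof}
Each pair $(e,j)$, with $e$ a main element and $j\in[\Delta]$, is a position of
exactly one block. Both $e$ and $\bar e$ have exactly one neighbor with first
coordinate $j$. It is the $j$th entry of their sorted arrays, and it is determined
by that position.

Now take a right vertex with first coordinate $j$. Apart from its pendant element,
it is adjacent to exactly one of $e,\bar e$ for each $e$ in a fixed set of main
elements, and to nothing else. Since $e$ and $\bar e$ are consecutive, the
location of this entry in the sorted array is fixed, and its value is determined
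by position $(e,j)$. It follows also that all degrees are fixed and that each
matrix entry depends on at most one position.
\end{proof}

For a test $Q$, let $A_Q=\{(u,i):(u,x)\in Q\text{ for some }x,\ i\in[\Delta]\}$.
We identify $(u,i)\in A_Q$ with the block $((u,i),x)$, where $(u,x)\in Q$. This
partitions the blocks into $qD$ groups of size $a'$.

\begin{lemma}
\label{lem:blowup}
For every test $Q$, we have $\E[\rank(A_Q)]\ge a'/3$, and every independent subset
of $A_Q$ has at most $b'$ dead elements.
\end{lemma}

\begin{proof}
By (C1), the $a'$ vertices $(j,\pi(u,x))$ with $(u,x)\in Q$ and $j\in[\Delta]$ are
distinct. Call such a vertex \emph{hit} if some block $((u,i),x)$ has its needle at
$j$. There are $h$ indices $i$ for which this is possible, and each succeeds
independently with probability $1/(2h)$. So the vertex is hit with probability at
least $1-e^{-1/2}>1/3$. A block has at most one needle, so the hit vertices can be
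matched to distinct elements of $A_Q$.

By (C2), all neighbors of a dead element of $A_Q$ lie in
$[\Delta]\times(N_Q\cup\{\star\})$. This set has at most $b'$ vertices.
\end{proof}

\subsection{Running time analysis}

We say that a set $I\subseteq A_Q$ \emph{solves} the test $Q$ if it is independent
and
\[
   |I|\ge\frac1\alpha\Bigl(\rank(A_Q)-\frac{a'}6\Bigr).
\]

\begin{lemma}
\label{lem:round}
Suppose a randomized procedure receives a test and $s$ bits of advice that do not
depend on the test. Suppose that for every outcome of the graph it solves each
test with probability at least $2/3$. Then its expected number $T$ of probes, on
the random graph and a uniformly random test, is $\Omega(nm/(\alpha^3s))$.
\end{lemma}

\begin{proof}
Let $U_Q$ be the output for $Q$. If it solves $Q$, then by Lemma~\ref{lem:blowup}
it is clean or has fewer than $8b'$ elements. In either case
$Z_Q\ge|U_Q|-8b'$. Using Lemma~\ref{lem:blowup} and~\eqref{eq:params},
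\[
   \E[Z_Q]-4\;\ge\;\frac23\Bigl(\frac{a'}{6\alpha}-\frac{a'}{25\alpha}\Bigr)
   -\frac{a'}{50\alpha}\;\ge\;\frac{a'}{16\alpha}.
\]
By Lemma~\ref{lem:simulate} we may apply Lemma~\ref{lem:advice}. There are $qD$
tests and $qa'=n'$, so
\[
   \frac{n'D}{16\alpha}\le4s+\frac{6qDT}{h}.
\]
By~\eqref{eq:params}, the term $4s$ is at most half of the left side. Therefore
\[
   T\ge\frac{n'h}{192\,q\alpha}
    =\Omega\Bigl(\frac{m}{\alpha^2D}\Bigr)
    =\Omega\Bigl(\frac{nm}{\alpha^3s}\Bigr). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
For (a), use the $0/1$ objective with support $A_Q$. The intersection of an
$\alpha$-approximate solution with $A_Q$ solves $Q$, so Lemma~\ref{lem:round}
applies.

For (b) let $\rho=1/(12\alpha)$, and for (c) let $\rho=1-12\eps$. All weights
start at $W$, and the adversary plays $\lfloor\log W/\log(1/\rho)\rfloor$ rounds.
Under our assumptions this number is $\Theta(\log W)$ in (b) and
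$\Theta(\eps^{-1}\log W)$ in (c). At the start of a round all weights have a
common value $\omega$. The adversary draws a fresh uniformly random test $Q$ and
does the following.
\begin{enumerate}
\item Decrement every element outside $A_Q$ to $\rho\omega$.
\item Decrement every element of $A_Q$ to $\rho\omega$.
\end{enumerate}
The weights stay in $[1,W]$, and the sequence does not depend on the oracle's
answers.

We claim that if $B$ is valid after step~1, then $B\cap A_Q$ solves $Q$. Recall
that $|B|\le\rank(L)\le2a'$. In case (b), dividing all weights by $\omega$ gives
\[
   \frac{\rank(A_Q)}{\alpha}\le\frac{w(B)}{\omega}
   \le|B\cap A_Q|+2\rho a'=|B\cap A_Q|+\frac{a'}{6\alpha}.
\]
In case (c), the optimum divided by $\omega$ equals
$\rho\,\rank(L)+12\eps\,\rank(A_Q)$, which is at most $2a'$. On the other hand,
$w(B)/\omega\le\rho\,\rank(L)+12\eps\,|B\cap A_Q|$. Validity therefore implies
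\[
   12\eps\bigl(\rank(A_Q)-|B\cap A_Q|\bigr)\le2\eps a'.
\]
So $|B\cap A_Q|\ge\max\{0,\rank(A_Q)-a'/6\}$, and the claim holds here too.

Fix a round. Include the tests of the earlier rounds in the random string, and use
the oracle's memory at the start of the round as advice. This advice does not
depend on the current test. Simulating step~1 and returning $B\cap A_Q$ is a
procedure as in Lemma~\ref{lem:round}. Hence the oracle makes $\Omega(nm/s)$ probes
in expectation during this round. Summing over the rounds gives (b) and (c) for a
random graph and a random sequence. By averaging, they hold for some fixed graph
and fixed sequence.
\end{proof}

\begin{thebibliography}{HKMMS20}

\bibitem[AKKO23]{AKKO23}
D.~Abdolazimi, A.~R. Karlin, N.~Klein, and S.~Oveis Gharan.
Matroid partition property and the secretary problem. In \emph{ITCS}, 2023.

\bibitem[ABLLW25]{ABLLW25}
S.~Assadi, A.~Bernstein, Z.~Langley, L.~C. Lau, and R.~Wang.
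Streaming and communication complexity of load-balancing via matching contractors.
In \emph{SODA}, 2025. arXiv:2410.16094.

\bibitem[BDGIT09]{BDGIT09}
M.~Babaioff, M.~Dinitz, A.~Gupta, N.~Immorlica, and K.~Talwar.
Secretary problems: weights and discounts. In \emph{SODA}, 2009.

\bibitem[CCPV11]{CCPV11}
G.~C\u{a}linescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak.
Maximizing a monotone submodular function subject to a matroid constraint.
\emph{SIAM J. Comput.}, 40(6), 2011.

\bibitem[CKL18]{CKL18}
D.~Chakraborty, L.~Kamma, and K.~G. Larsen.
Tight cell probe bounds for succinct Boolean matrix-vector multiplication.
In \emph{STOC}, 2018.

\bibitem[DNO14]{DNO14}
S.~Dobzinski, N.~Nisan, and S.~Oren.
Economic efficiency requires interaction. In \emph{STOC}, 2014.

\bibitem[EN19]{EN19}
A.~Ene and H.~L. Nguyen.
Towards nearly-linear time algorithms for submodular maximization with a matroid
constraint. In \emph{ICALP}, 2019. arXiv:1811.07464.

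\bibitem[FLN$^+$02]{FLNRRS02}
E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld, and
A.~Samorodnitsky. Monotonicity testing over general poset domains.
In \emph{STOC}, 2002.

\bibitem[HKMMS20]{HKMMS20}
A.~Hassidim, H.~Kaplan, Y.~Mansour, Y.~Matias, and U.~Stemmer.
Adversarially robust streaming algorithms via differential privacy.
In \emph{NeurIPS}, 2020.

\bibitem[HLVZ23]{HLVZ23}
M.~Henzinger, P.~Liu, J.~Vondr\'ak, and D.~W. Zheng.
Faster submodular maximization for several classes of matroids.
In \emph{ICALP}, 2023. arXiv:2305.00122.

\bibitem[HMT26]{HMT26}
G.~Hoppenworth, S.~Mahabadi, and J.~Tarnawski.
Improved sparsification for load balancing. arXiv:2611.39329, 2026.

\bibitem[JSZ13]{JSZ13}
P.~Jaillet, J.~A. Soto, and R.~Zenklusen.
Advances on matroid secretary problems: free order model and laminar case.
In \emph{IPCO}, 2013.

\bibitem[K\v{S}W07]{KSW07}
H.~Klauck, R.~\v{S}palek, and R.~de~Wolf.
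Quantum and classical strong direct product theorems and optimal time-space
tradeoffs. \emph{SIAM J. Comput.}, 36(5), 2007.

\bibitem[KR13]{KR13}
C.~Konrad and A.~Ros\'en.
Approximating semi-matchings in streaming and in two-party communication.
In \emph{ICALP}, 2013. arXiv:1304.6906.

\bibitem[KP09]{KP09}
N.~Korula and M.~P\'al.
Algorithms for secretary problems on graphs and hypergraphs. In \emph{ICALP}, 2009.

\bibitem[Ter26]{Ter26}
T.~Terao.
Nearly-linear query algorithm for submodular maximization subject to a matroid
constraint. arXiv:2611.05021, 2026.

\end{thebibliography}
\end{document}
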